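# Variational inequalities with operator solutions for hemicontinuous B-pseudomonotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domokos and Kolumbán solved coercive variational inequalities with operator solutions for two classes of mappings: C-pseudomonotone hemicontinuous ones, and B-pseudomonotone ones that are continuous on finite dimensional subspaces. We prove that B-pseudomonotonicity, hemicontinuity and coercivity suffice, provided the complements of the cones have a closed graph over each line segment. The method also shows that, in the minimax inequality of Brézis, Nirenberg and Stampacchia, semicontinuity on finite dimensional subspaces can be reduced to semicontinuity on segments. A homological construction takes the place of the KKM lemma.

**Key words:** variational inequalities, B-pseudomonotonicity, hemicontinuity, maximal elements

## 1. Introduction

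For a nonempty convex subset $K$ of a Banach space $Z$ and a mapping $T:K\to Z^*$, the scalar variational inequality reads

$$\begin{cases}\text{Find } x_0\in K \text{ such that}\\ \langle T(x_0),x-x_0\rangle\geqslant 0,\ \forall x\in K.\end{cases}\qquad (VI)$$

There are two classical kinds of existence theorems. Those of Minty type assume a monotonicity inequality and need continuity only along segments. Those of Brézis type [2, 3] replace the inequality by a condition on limits. They add continuity on finite dimensional subspaces, or a boundedness condition.

Domokos and Kolumbán [5] carried both kinds to the following setting. Let $X,Y$ be real Hausdorff topological vector spaces, and give the space $(X,Y)^*$ of continuous linear operators the topology of pointwise convergence. We write $\langle f,x\rangle=f(x)$. Let $K\subset(X,Y)^*$ be nonempty and convex, and let $T:K\to X$. For each $f\in K$ let $C(f)\subset Y$ be a convex cone with $0\notin C(f)$. The problem is

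$$\begin{cases}\text{Find } f_0\in K \text{ such that}\\ \langle f-f_0,T(f_0)\rangle\notin C(f_0),\ \forall f\in K.\end{cases}\qquad (OVI)$$

It includes (VI) and the vector variational inequalities of [13]. We recall the notions and results of [5].

DEFINITION 1.1. $T$ is *C-pseudomonotone* if, for $f,g\in K$, the relation $\langle g-f,T(f)\rangle\notin C(f)$ implies $\langle g-f,T(g)\rangle\notin C(f)$.

DEFINITION 1.2. $T$ is *B-pseudomonotone* if, for $f,g\in K$ and every net $f_i\to f$ in $K$, the relations
$$\langle(1-\lambda)f+\lambda g-f_i,T(f_i)\rangle\notin C(f_i),\quad\forall\lambda\in[0,1],\ \forall i,$$
imply $\langle g-f,T(f)\rangle\notin C(f)$.

DEFINITION 1.3. $T$ is *hemicontinuous* if $t\mapsto\langle g-f,T(f+t(g-f))\rangle$ is continuous at $0^+$ for all $f,g\in K$. It is *coercive* with respect to a compact set $B\subset K$ if some $g_0\in B$ satisfies $\langle g_0-f,T(f)\rangle\in C(f)$ for all $f\in K\setminus B$.

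THEOREM 1.1. [5, Theorems 2.1 and 4.1] *Let $T$ be coercive with respect to $B$. Then (OVI) is solvable in each of the following cases.*

(a) *$T$ is C-pseudomonotone and hemicontinuous, and the graph of $Y\setminus C(\cdot)$ contains all its limit points $(f,y)$ with $f\in B$.*

(b) *$T$ is B-pseudomonotone and continuous on finite dimensional subspaces, the graph of $Y\setminus C(\cdot)$ is closed, $B$ is convex, and the finite dimensional sections of $K$ are closed.*

REMARK 1.1. When the graph is closed, a C-pseudomonotone hemicontinuous mapping is B-pseudomonotone [5, Proposition 4.1]. Still, case (b) does not contain case (a), because it asks for more continuity. For an example on $\mathbb R^2$, multiply a nonzero constant mapping by a positive discontinuous function that is continuous on every line.

We prove that a coercive, hemicontinuous, B-pseudomonotone mapping gives a solvable problem, provided the graph of $Y\setminus C(\cdot)$ is closed over each segment of $K$ (Theorem 3.2). Thus only the weaker monotonicity assumption and the weaker continuity assumption of Theorem 1.1 are needed.

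The closest earlier result is that of Brézis, Nirenberg and Stampacchia [3], on which case (b) rests. Later work treats set-valued mappings [10], operator equilibrium problems [9] and quasimonotone mappings [1, 4]. Those extensions go in other directions, and we do not claim to contain them. Other existence theorems for discontinuous problems use one improving point for a whole neighborhood [12], or locally compatible directions [8]. Our assumptions imply neither of these properties, nor quasimonotonicity (Example 4.1). To our knowledge, the result is new even for (VI) in finite dimensions.

The proof uses standard homology theory [11]. Building chain maps on fine subdivisions is a classical device of fixed point theory, see for instance [6]. What is particular here is the use of carriers that need not be acyclic. Their dimension is small enough to make the relevant chain homotopies essentially unique, and the remaining obstruction vanishes by a connectedness argument.

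Section 2 contains the finite dimensional part. Section 3 solves (OVI). Section 4 gives scalar consequences and examples.

## 2. Maximal elements on polytopes

Let $K$ be a nonempty convex subset of a real Hausdorff topological vector space $E$, and let $P:K\rightsquigarrow K$. We look for a point $x$ with $P(x)=\emptyset$, using the following conditions.

**(P1)** For each $x$, the set $P(x)$ is convex and $x\notin P(x)$.

**(P2)** If $a\in P(x)$, then $P(y)\cap[x,a]\neq\emptyset$ for all $y\in K$ near $x$.

**(P3)** $P(x)=K\cap(x+D(x))$, where $D(x)$ is a possibly empty convex cone, $0\notin D(x)$, and $D(x)$ meets each finite dimensional subspace in a relatively open set. Moreover, if $a\in P(x)$, then $a-x\in D(x+t(a-x))$ for all small $t>0$.

**(P3′)** For each $a\in K$ and each segment $I\subset K$, the set $\{x\in I:a\in P(x)\}$ is open in $I$.

Each condition is inherited by the mapping $x\mapsto P(x)\cap Q$ on a convex subset $Q$ of $K$.

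Throughout this section $K=Q$ is a polytope with nonempty interior in $\mathbb R^d$. We assume (P1), (P2), and one of (P3), (P3′).

LEMMA 2.1. *Let $R\subset Q$ be a polytope, let $U\subset R$ be convex and open in $R$, and let $w:U\to\{0,1\}$. Suppose that for each $x\in U$ there is a nonempty finite set $A_x\subset P(x)\cap R$ such that $w(y)=w(x)$ for all $y\in U$ near $x$ with $A_x\subset P(y)$. Then $w$ is constant.*

*Proof.* Under (P3′), $w$ is locally constant on every segment, hence constant.

Assume (P3). We work in the affine hull of $R$, identified with $\mathbb R^n$. Let $\Gamma(x)$ be the part of $x+D(x)$ in this space. It is open and convex.

*Step 1.* Let $x\in U$ and let $A\subset\Gamma(x)$ be finite and nonempty. Suppose that $A\subset R$ or $x\in\operatorname{int}R$. We claim that every sufficiently small open ball $V$ centered at $x$ satisfies
$$\Gamma(y)\cap[x,a]\neq\emptyset\quad\text{for } y\in V\cap R,\ a\in\operatorname{conv}A,\tag{2.1}$$
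$$y\in U\ \text{ and }\ A\subset\Gamma(y)\quad\text{for } y\in V\cap\operatorname{conv}(\{x\}\cup A).\tag{2.2}$$

For each $a_i\in A$, apply (P2) to a point of $(x,a_i]\cap R$. For $y$ near $x$ this gives $h_i=x+t_i(a_i-x)\in\Gamma(y)$ with $t_i\in[0,1]$. If some $t_i$ is zero, (2.1) is clear. Otherwise write $a=\sum\lambda_ia_i$. The convex combination of the $h_i$ with weights proportional to $\lambda_i/t_i$ lies on $[x,a]$. This proves (2.1).

Shrink $V$ so that it misses $\operatorname{conv}A$ and $V\cap\operatorname{conv}(\{x\}\cup A)\subset U$. Fix $a\in\operatorname{conv}A$, put $v=a-x$, and consider the half-open segment $J=V\cap[x,a]$. By (2.1), for each $y\in J$ exactly one of $v,-v$ belongs to $D(y)$. At $x$ it is $v$.

This choice is locally constant on $J$. Indeed, let $u=\pm v$ belong to $D(y)$. Then $y+su\in J\cap P(y)$ for some $s>0$. So $u\in D(y+tu)$ for small $t>0$ by (P3), and for small $t<0$ with $y+tu\in J$ by (P2). Hence $v\in D(y)$ on all of $J$, and $y-x\in D(y)\cup\{0\}$ there.

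Now let $y\in J$ and $b\in A$. By (2.1), $x+t(b-x)-y\in D(y)$ for some $t\in[0,1]$. Adding $(1-t)(y-x)$ gives $t(b-y)\in D(y)$. Thus $t>0$ and $b\in\Gamma(y)$, which proves (2.2).

*Step 2.* Put $U^\circ=U\cap\operatorname{int}R$, and let $\Sigma$ be the set of points of $U^\circ$ at which $w$ is not locally constant. Given $x\in U$, enlarge $A_x$ to a finite set $A\subset\Gamma(x)\cap R$ whose convex hull has interior points. By (2.2), $w=w(x)$ near $x$ in $\operatorname{conv}(\{x\}\cup A)$. Therefore
$$\text{each }x\in U\text{ is a limit of points }y\in U^\circ\setminus\Sigma\text{ with }w(y)=w(x).\tag{2.3}$$
Since $U^\circ$ is connected, it remains to show that $\Sigma=\emptyset$.

*Step 3.* Suppose $\Sigma\neq\emptyset$. For $x\in\Sigma$ choose finite sets $A',A$ of rational points with
$$A_x\subset\operatorname{int}\operatorname{conv}A',\qquad A'\subset\operatorname{int}\operatorname{conv}A,\qquad A\subset\Gamma(x).$$
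By convexity, $A'\subset\overline{\Gamma(y)}$ implies $A_x\subset\Gamma(y)$. So we can choose a rational $r>0$ such that the open ball of radius $r$ about $x$ lies in $U^\circ$, satisfies (2.1) and (2.2), and for $y$ in this ball
$$A'\subset\overline{\Gamma(y)}\ \Rightarrow\ w(y)=w(x).\tag{2.4}$$

The set $\Sigma$ is closed in $U^\circ$, and there are countably many possible data $(A',A,r,w(x))$. By Baire's theorem, there are an open ball $V$ meeting $\Sigma$ and a dense subset $\Sigma_0$ of $\Sigma\cap V$ on which the data have a common value $(A',A,r,\varepsilon)$. We may assume $\operatorname{diam}V<r$.

Fix $x_0\in\Sigma_0$. By (2.2) and (2.4), $w=\varepsilon$ on $V_0=V\cap\operatorname{conv}(\{x_0\}\cup A)$. Fix $t\in(0,1)$ so small that $x_0+t(a-x_0)\in\operatorname{int}V_0$ for all $a\in A'$. Since $x_0\in\Sigma$, (2.3) provides $y\in V\setminus\Sigma$ with $w(y)\neq\varepsilon$, so close to $x_0$ that $y+t(a-y)\in V_0$ for all $a\in A'$.

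Let $a\in A'$. The function $w$ takes different values at the ends of $[y,y+t(a-y)]$. Hence this segment contains a point $x^*=y+s(a-y)$ of $\Sigma\cap V$, with $0<s\leqslant t$. As $x\in\Sigma_0$ tends to $x^*$, the point $a_x=y+(x-y)/s$ tends to $a$, so it eventually lies in $\operatorname{conv}A$. By (2.1) at $x$, the set $\Gamma(y)$ then meets $[x,a_x]$. This segment lies on an open ray from $y$, so $a_x\in\Gamma(y)$.

Thus $A'\subset\overline{\Gamma(y)}$, and (2.4) at $x_0$ gives $w(y)=\varepsilon$. This is a contradiction. ∎

From now on, chains have coefficients in $\mathbb Z_2$. Unless stated otherwise, the singular complex is augmented by a generator $1$ in degree $-1$, so cycles and homology are reduced. A chain *lies in* a set if all its simplices do.

For a polytope $R$, the set $R\setminus\{y\}$ is star-shaped unless $y$ is a relative interior point of $R$. In that case it deformation retracts onto the relative boundary. Hence
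$$\tilde H_j(R\setminus\{y\})=0\quad\text{for }j\geqslant\dim R.\tag{2.5}$$

DEFINITION 2.1. A *frame* is a chain complex $L$ with $L_{-1}=\mathbb Z_2\cdot1$ and a finite distinguished basis in degrees $\geqslant0$, whose elements are called cells. It is equipped with a chain map $F$ into the singular complex of $Q$ and with a polytope $R(c)\subset Q$ for each cell $c$. We require:

(i) $F(1)=1$, and $\partial c=1$ for every $0$-cell $c$;

(ii) $F(c)$ lies in $R(c)$, and $R(b)\subset R(c)$ whenever the cell $b$ occurs in $\partial c$;

(iii) $\dim R(c)\leqslant\dim c+1$.

The *proper faces* of $c$ are the cells occurring in $\partial c$, the cells occurring in their boundaries, and so on. They form a frame, as does $c$ together with them.

Fix $y\in Q$. For singular chains of degree $\geqslant 0$, write $u\equiv_y v$ if $u+v$ is zero or lies in a polytope contained in $P(y)$. By (P1) this is a congruence, and a chain $\equiv_y0$ avoids $y$. Since nonempty polytopes are acyclic, every polytope $R$ has the following property:
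$$\text{a cycle }\equiv_y0\text{ lying in }R\text{ bounds a chain }\equiv_y0\text{ lying in }R.\tag{2.6}$$

DEFINITION 2.2. A frame is *admissible at $y$* if, for each cell $c$, the chain $F(c)$ avoids $y$ and $R(c)\cap P(y)\neq\emptyset$. A *contraction at $y$* of such a frame is a linear map $H$ of degree $+1$ into singular chains such that $H(1)=0$ and, for each cell $c$,
$$H(c)\text{ lies in }R(c)\setminus\{y\},\qquad F(c)\equiv_y\partial H(c)+H(\partial c).$$
A cell is *good at $y$* if the frame formed by it and its proper faces is admissible and has a contraction at $y$. A chain of $L$ is *good near $x$* if all its cells are good at every point of some neighborhood of $x$ in $Q$.

The dimension bound (iii) is needed for the next lemma.

LEMMA 2.2. *Let $c$ be a $k$-cell of a frame that is admissible at $y$, and let $H$ be a contraction at $y$ of the proper faces of $c$. Then $R(c)\setminus\{y\}$ contains a cycle $\zeta\equiv_yF(c)+H(\partial c)$. Its class*
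$$\omega(c,y)\in\tilde H_k(R(c)\setminus\{y\})$$
*is independent of $H$ and $\zeta$, and $H$ extends to $c$ if and only if $\omega(c,y)=0$.*

*Consequently, a frame whose cells are all good at $y$ has a contraction at $y$.*

*Proof.* Write $\equiv$ for $\equiv_y$. If $k=0$, obtain $\zeta$ by adding a point of $R(c)\cap P(y)$ to $F(c)$. If $k\geqslant1$, then $\partial(F(c)+H(\partial c))\equiv H(\partial\partial c)=0$, and (2.6) provides $\zeta$.

Let $H'$ be another contraction of the proper faces. We construct a linear map $M$ of degree $+2$ with $M(1)=0$ such that, for each proper face $b$, the chain $M(b)$ lies in $R(b)\setminus\{y\}$ and
$$H(b)+H'(b)\equiv\partial M(b)+M(\partial b).$$
Suppose this is done in dimensions below $j=\dim b$. The chain $u=H(b)+H'(b)+M(\partial b)$ lies in $R(b)\setminus\{y\}$, and $\partial u\equiv0$. By (2.6), $u$ is congruent to a $(j+1)$-cycle in $R(b)\setminus\{y\}$. Since $\dim R(b)\leqslant j+1$, this cycle bounds there by (2.5). Take a bounding chain as $M(b)$.

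If $\zeta'$ is a cycle associated with $H'$, then $\zeta+\zeta'+\partial M(\partial c)$ is a cycle $\equiv0$ lying in $R(c)$. By (2.6), $\zeta$ and $\zeta'$ are homologous in $R(c)\setminus\{y\}$.

If $\zeta$ bounds in $R(c)\setminus\{y\}$, any bounding chain serves as $H(c)$. Conversely, if $H$ extends to $c$, we may take $\zeta=\partial H(c)$.

Finally, $\omega(c,y)=0$ for every cell that is good at $y$. So if all cells are good, a contraction can be built cell by cell in order of dimension. ∎

LEMMA 2.3. *Let $P(x)\neq\emptyset$, and let $z$ be a cycle of degree $\geqslant-1$ in a frame $L$. If $z$ is good near $x$, then finitely many cells can be added to $L$ so that $z=\partial\gamma$ with $\gamma$ good near $x$.*

*Proof.* *Step 1: the new cells.* Let $L^0$ consist of the cells of $z$ and their faces. By Lemma 2.2 it has a contraction $H$ at $x$. Choose a nonempty finite ordered set $A\subset P(x)$ that meets $R(c)$ for every cell $c$ of $L^0$.

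For each nonempty $s\subset A$, add a new cell $[s]$ of dimension $|s|-1$, with the simplicial boundary. Let $F([s])$ be the affine simplex with vertices $s$, and put
$$R([s])=\operatorname{conv}(\{x\}\cup s).$$
A full simplex is acyclic. Hence induction on dimension gives a chain map $\phi$ from $L^0$ into these cells such that $\phi(1)=1$ and $\phi(c)$ uses only vertices from $A\cap R(c)$.

The chain maps $F+\partial H+H\partial$ and $F\phi$ agree on $1$. Both send each cell $c$ to a chain $\equiv_x0$ lying in $R(c)$. By (2.6) and induction, they are joined by a chain homotopy whose values have the same property. Adding this homotopy to $H$, we may assume
$$F+\partial H+H\partial=F\phi.\tag{2.7}$$

For each cell $c$ of $L^0$, add a new cell $\hat c$ of dimension $\dim c+1$. Extend $c\mapsto\hat c$ linearly, with $\hat1=0$, and put
$$\partial\hat c=c+\phi(c)+\widehat{\partial c},\qquad F(\hat c)=H(c),\qquad R(\hat c)=\operatorname{conv}(\{x\}\cup R(c)).$$
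Then $\partial\partial=0$, the map $F$ is a chain map by (2.7), and conditions (i)–(iii) hold. We have $\partial\hat z=z+\phi(z)$. Also $\phi(z)=\partial\beta$ for some sum $\beta$ of cells $[s]$. Thus $\gamma=\hat z+\beta$ satisfies $\partial\gamma=z$.

*Step 2: the new cells are good at $x$.* For each new cell $e$, the chain $F(e)$ avoids $x$, and $R(e)$ contains a segment $[x,a]$ with $a\in A$. By (P2), there is an open ball $V$ about $x$ such that $L^0$ together with the new cells is admissible at every point of $Q\cap V$. Shrink $V$ so that the cells of $L^0$ are good at all these points.

Extend $H$ by zero on the new cells. This is a contraction at $x$, because $F([s])\equiv_x0$ and $F(\hat c)=H(c)=H(\partial\hat c)$.

*Step 3: the new cells are good on $Q\cap V$.* We use induction on dimension. Let $e$ be a new cell whose proper faces are good on $Q\cap V$, and write $R=R(e)$. By Lemma 2.2, $\omega(e,y)$ is defined for all $y\in Q\cap V$, and we must show that it vanishes. This is clear if $y\notin R$.

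On $U=R\cap V$, put $w(y)=0$ if $\omega(e,y)=0$, and $w(y)=1$ otherwise. By Step 2, $w(x)=0$. It therefore suffices to check the hypothesis of Lemma 2.1.

Fix $y_0\in U$. Take a contraction $H_0$ of the proper faces of $e$ at $y_0$, and an associated cycle $\zeta$. Their defining properties involve finitely many congruences between chains lying in $R$. All these congruences are witnessed by one polytope $\operatorname{conv}A_{y_0}$, where $A_{y_0}\subset P(y_0)\cap R$ is finite and nonempty. So if $y\in U$ is near $y_0$ and $A_{y_0}\subset P(y)$, the same $H_0$ and $\zeta$ serve at $y$.

If $\zeta$ bounds in $R\setminus\{y_0\}$, the same bounding chain avoids all $y$ near $y_0$. If it does not bound, $y_0$ is a relative interior point of $R$. Take a small relatively open ball $N$ about $y_0$ whose closure lies in the relative interior of $R$ and misses $\zeta$. For every $y\in N$, the set $R\setminus N$ is a deformation retract of $R\setminus\{y\}$. Hence $\zeta$ does not bound in $R\setminus\{y\}$ either.

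In both cases $w(y)=w(y_0)$ for all $y\in U$ near $y_0$ with $A_{y_0}\subset P(y)$. Lemma 2.1 gives $w=0$. ∎

THEOREM 2.1. *If $P:Q\rightsquigarrow Q$ satisfies (P1), (P2), and one of (P3), (P3′), then $P(x)=\emptyset$ for some $x$ in the polytope $Q$.*

*Proof.* The case $d=0$ follows from (P1). Let $d\geqslant1$, and suppose that all values of $P$ are nonempty.

Triangulate $Q$. Let $\mathcal C$ be the unaugmented simplicial chain complex of the pair $(Q,\partial Q)$, and let $[Q]$ be the sum of the $d$-simplices. For a frame $L$, an element of $\mathcal C\otimes L$ has the form $\sum\sigma\otimes\gamma_\sigma$, where $\sigma$ runs over the simplices not contained in $\partial Q$. Call it *good* if each $\gamma_\sigma$ is good near every point of the closed simplex $\sigma$. Put $\partial'=\partial\otimes\mathrm{id}$ and $\partial''=\mathrm{id}\otimes\partial$. Goodness is preserved by $\partial'$, by barycentric subdivision, and by adding cells to $L$.

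Let $\xi=\sum\sigma\otimes z_\sigma$ be good, with $\partial''\xi=0$. By Lemma 2.3 and compactness, after adding finitely many cells we can cover each $\sigma$ by finitely many open sets, on each of which $z_\sigma$ bounds a good chain. Subdivide until every piece of $\sigma$ lies in one of these sets. The subdivided $\xi$ then equals $\partial''\eta$ for a good $\eta$.

Start with the frame that has no cells, and apply this observation to $[Q]\otimes1$. We obtain a good $\eta_0$ with $\partial''\eta_0=[Q]\otimes1$. Since $[Q]$ is a relative cycle, $\partial''\partial'\eta_0=0$, so the observation applies to $\partial'\eta_0$. Continue in this way, subdividing the earlier elements at each step. Subdivision is a chain map, so we end with good elements $\eta_k\in\mathcal C_{d-k}\otimes L_k$ such that
$$\partial''\eta_0=[Q]\otimes1,\qquad\partial''\eta_{k+1}=\partial'\eta_k\quad(0\leqslant k<d).\tag{2.8}$$

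Write $\eta_0+\dots+\eta_d=\sum\sigma\otimes\gamma_\sigma$, and order the vertices of the triangulation. Using the cross product of unaugmented singular chains, form the $d$-chain
$$W=\sum\sigma\times F(\gamma_\sigma).$$
By admissibility, $W$ lies in $\Omega=\{(y,q)\in Q\times Q:y\neq q\}$. By (2.8), its boundary lies in $\Omega_0=\Omega\cap(\partial Q\times Q)$. So $W$ defines a class $[W]\in H_d(\Omega,\Omega_0)$.

For every $d$-simplex $\sigma$, the $0$-chain $F(\gamma_\sigma)$ has augmentation $1$. By naturality of the cross product, projection onto the first factor therefore sends $[W]$ to the fundamental class of $(Q,\partial Q)$.

Choose $o\in\operatorname{int}Q$ and put
$$u_t(y,q)=y-(1-t)q-to,\qquad t\in[0,1].$$
This is a homotopy of maps $(\Omega,\Omega_0)\to(\mathbb R^d,\mathbb R^d\setminus\{0\})$, because $(1-t)q+to\in\operatorname{int}Q$ for $t>0$. By the preceding paragraph, $u_1$ sends $[W]$ to the nonzero element of $H_d(\mathbb R^d,\mathbb R^d\setminus\{0\})$. But $u_0$ has no zero on $\Omega$, so it sends $[W]$ to $0$. This is a contradiction. ∎

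## 3. Solvability of OVI

The passage from polytopes to general convex sets follows [3].

THEOREM 3.1. *Let $K$ be a nonempty convex subset of a real Hausdorff topological vector space. Let $P:K\rightsquigarrow K$ satisfy (P1), (P2), and one of (P3), (P3′). Suppose there are a compact set $B\subset K$ and a point $a_0\in K$ such that $a_0\in P(x)$ for all $x\in K\setminus B$. Then $P(x_0)=\emptyset$ for some $x_0\in B$.*

*Proof.* Direct the finite sets $G\subset K$ containing $a_0$ by inclusion. Each $\operatorname{conv}G$ carries the Euclidean topology. So Theorem 2.1 gives $x_G\in\operatorname{conv}G$ with $P(x_G)\cap\operatorname{conv}G=\emptyset$. In particular $x_G\in B$. Let $x_0\in B$ be a cluster point of this net.

Suppose $a\in P(x_0)$. By (P2), $P(y)$ meets $[x_0,a]$ for all $y$ in some neighborhood of $x_0$. This neighborhood contains a point $x_G$ with $x_0,a\in G$, which contradicts the choice of $x_G$. ∎

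We return to the setting of (OVI) and prove the main result.

THEOREM 3.2. *Let $T:K\to X$ be B-pseudomonotone, hemicontinuous, and coercive with respect to a compact set $B\subset K$. Suppose that, for every closed segment $I\subset K$ (possibly a point), the set*
$$\{(f,y)\in I\times Y:\ y\notin C(f)\}$$
*is closed. Then (OVI) has a solution in $B$.*

*Proof.* Put
$$D(f)=\{v\in(X,Y)^*:\langle v,T(f)\rangle\in C(f)\},\qquad P(f)=K\cap(f+D(f)).$$
The solutions of (OVI) are the points $f$ with $P(f)=\emptyset$. Each $D(f)$ is a convex cone without the origin, so (P1) holds. Condition (P2) is the contrapositive of Definition 1.2.

The closedness assumption makes each $C(f)$ open, so each $D(f)$ is open. Let $g\in P(f)$ and put $f_t=f+t(g-f)$. By hemicontinuity,
$$\langle g-f,T(f_t)\rangle\to\langle g-f,T(f)\rangle\in C(f)\quad\text{as }t\to0^+.$$
Closedness over $[f,g]$ gives $\langle g-f,T(f_t)\rangle\in C(f_t)$ for small $t>0$. Thus (P3) holds, and Theorem 3.1 applies with $a_0=g_0$. ∎

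Theorem 3.2 contains Theorem 1.1(b). By Remark 1.1 it also contains Theorem 1.1(a) whenever the graph is closed over all of $K$, for example when $C$ is constant or $K=B$. The next remark removes this proviso.

REMARK 3.1. Say that $a$ *secures* $x$ if $a\in P(y)$ for all $y\in K$ near $x$. In Theorem 3.1 it suffices to assume (P2) and (P3) at the points of a relatively open set $O\subset K$, provided every $x\in K\setminus O$ with $P(x)\neq\emptyset$ is secured by some point. Theorem 3.2 localizes in the same way.

To see this, suppose that $P$ has no empty value. By compactness of $B\setminus O$, there is a finite set $G_0\ni a_0$ such that every point of $K\setminus O$ is secured by an element of $G_0$. On a polytope $Q\supset G_0$, start the proof of Theorem 2.1 with the frame of all affine simplices $[s]$, $\emptyset\neq s\subset G_0$, now with $R([s])=\operatorname{conv}s$. Such a cell is good at $y$ exactly when $s\subset P(y)$. At points outside $O$, allow only these cells to count as good.

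At $x\in O$, the proof of Lemma 2.3 is unchanged, since it uses (P2) and (P3) only near $x$. At $x\notin O$, a cycle that is good near $x$ lies in the full simplex on the elements of $G_0$ securing $x$, and it bounds there. So Theorem 2.1 holds on $Q$. The limit argument of Theorem 3.1 also remains valid, because a secured point cannot be a cluster point of $(x_G)$.

Under the assumptions of Theorem 1.1(a), every non-solution $f$ is secured. Outside $B$, use $g_0$. If $f\in B$ and $g\in P(f)$, hemicontinuity gives $g'\in(f,g]$ with $\langle g'-f,T(g')\rangle\in C(f)$. By closedness, $\langle g'-h,T(g')\rangle\in C(h)$ for $h$ near $f$. C-pseudomonotonicity then gives $g'\in P(h)$.

## 4. Scalar variational inequalities and the minimax inequality

Problem (VI) is the case $X=Z^*$, $Y=\mathbb R$, $C(f)=(-\infty,0)$ of (OVI). Pointwise convergence on $K\subset Z$ is then weak convergence.

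Recall that $T:K\to Z^*$ is pseudomonotone in the sense of Brézis if, for every net $x_i\rightharpoonup x$ in $K$ with $\liminf\langle T(x_i),x-x_i\rangle\geqslant0$,
$$\limsup\langle T(x_i),y-x_i\rangle\leqslant\langle T(x),y-x\rangle,\quad\forall y\in K.$$
Such a mapping is B-pseudomonotone: take $\lambda=0$ and $\lambda=1$ in Definition 1.2. So Theorem 3.2 yields the following result, which assumes neither boundedness nor finite dimensional continuity of $T$.

COROLLARY 4.1. *Let $K$ be a nonempty convex subset of a real Banach space $Z$. If $T:K\to Z^*$ is hemicontinuous, pseudomonotone in the sense of Brézis (for nets), and coercive with respect to a weakly compact subset of $K$, then (VI) has a solution.*

The next corollary is the minimax inequality of [3], with segments in place of finite dimensional subspaces in (ii).

COROLLARY 4.2. *Let $K$ be a nonempty convex subset of a real Hausdorff topological vector space, and let $\varphi:K\times K\to\mathbb R$ satisfy:*

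(i) *for each $x$, $\varphi(x,x)\leqslant0$ and $\{a\in K:\varphi(x,a)>0\}$ is convex;*

(ii) *for each $a$, $\varphi(\cdot,a)$ is lower semicontinuous on every segment of $K$;*

(iii) *if $a\in K$, a net $x_i$ converges to $x$ in $K$, and $\varphi(x_i,b)\leqslant0$ for all $b\in[x,a]$ and all $i$, then $\varphi(x,a)\leqslant0$;*

(iv) *there are a compact set $B\subset K$ and $a_0\in K$ with $\varphi(x,a_0)>0$ for all $x\in K\setminus B$.*

*Then some $x_0\in B$ satisfies $\varphi(x_0,a)\leqslant0$ for all $a\in K$.*

*Proof.* The mapping $P(x)=\{a\in K:\varphi(x,a)>0\}$ satisfies (P1), (P2) and (P3′). Apply Theorem 3.1. ∎

The first example shows that Theorem 3.2 covers new mappings already in the plane.

EXAMPLE 4.1. On $K=[-1,1]^2$, put $\theta(x)=0$ if $x_2=0$, and otherwise
$$\theta(x)=\pi\,\operatorname{sgn}(x_2)\max\left\{0,\ 1-\left|\frac{x_1}{x_2^2}-2\right|\right\}.$$
Let $T(x)=(-\cos\theta(x),\sin\theta(x))$. This mapping is continuous off the origin. On each line through the origin it is constant near the origin. Hence it is hemicontinuous.

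B-pseudomonotonicity needs to be checked only at the origin. Suppose $\langle T(x),-x\rangle\geqslant0$ and $\theta(x)\neq0$. Then
$$0<x_1<3x_2^2,\qquad x_1\cos\theta(x)\geqslant|x_2|\,|\sin\theta(x)|.$$
So $\cos\theta(x)\geqslant0$ and $|\sin\theta(x)|\leqslant3|x_2|$. Thus $T$ converges to $T(0)$ along every net as in Definition 1.2, and the inequality for $\lambda=1$ passes to the limit. Theorem 3.2 applies with $B=K$.

The mapping $T$ is not quasimonotone. For $u=(\frac12,\frac12)$ and $v=(1,\frac12)$ we have $\langle T(u),v-u\rangle>0>\langle T(v),v-u\rangle$.

Moreover, $T$ takes every unit vector as a value in every neighborhood of the origin. Hence no positive rescaling makes it continuous, no point secures the origin, and no choice of descent directions near the origin stays in a half-plane. The origin lies in the closure of each KKM set $\{x\in K:\langle T(x),g-x\rangle\geqslant0\}$, although it is not a solution. So Fan's lemma [7], applied to these closures, may produce a non-solution.

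The second example shows that neither hemicontinuity nor B-pseudomonotonicity can be omitted from Theorem 3.2.

EXAMPLE 4.2. (a) On $K=[-1,1]$, let $T(x)=1$ for $x>0$ and $T(x)=-1$ for $x\leqslant0$. This mapping is continuous off $0$, and $\langle T(x),-x\rangle\geqslant0$ only for $x=0$. So it is B-pseudomonotone, but (VI) has no solution.

(b) On the closed unit disc of $\mathbb C=\mathbb R^2$, put $T(0)=1$ and
$$T(re^{2\pi is})=e^{2\pi is^r},\qquad 0<r\leqslant1,\quad 0\leqslant s<1.$$
This mapping is continuous off $0$ and tends to $T(0)$ along every ray, so it is continuous on all segments. It has no zero, so no interior point solves (VI). On the unit circle $T(x)=x$, so no boundary point does either.

## References

1. Aussel, D. and Hadjisavvas, N. (2004), On quasimonotone variational inequalities, *J. Optim. Theory Appl.* **121**, 445–450.
2. Brézis, H. (1968), Équations et inéquations non linéaires dans les espaces vectoriels en dualité, *Ann. Inst. Fourier* **18**, 115–175.
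3. Brézis, H., Nirenberg, L. and Stampacchia, G. (1972), A remark on Ky Fan's minimax principle, *Boll. Un. Mat. Ital.* **6**, 293–300.
4. Daniilidis, A. and Hadjisavvas, N. (1996), Existence theorems for vector variational inequalities, *Bull. Austral. Math. Soc.* **54**, 473–481.
5. Domokos, A. and Kolumbán, J. (2002), Variational inequalities with operator solutions, *J. Global Optim.* **23**, 99–110.
6. Eilenberg, S. and Montgomery, D. (1946), Fixed point theorems for multi-valued transformations, *Amer. J. Math.* **68**, 214–222.
7. Fan, K. (1961), A generalization of Tychonoff's fixed point theorem, *Math. Ann.* **142**, 305–310.
8. Herings, P. J.-J., van der Laan, G., Talman, D. and Yang, Z. (2008), A fixed point theorem for discontinuous functions, *Oper. Res. Lett.* **36**, 89–93.
9. Kazmi, K. R. and Raouf, A. (2005), A class of operator equilibrium problems, *J. Math. Anal. Appl.* **308**, 554–564.
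10. Kum, S. and Kim, W. K. (2005), Generalized vector variational and quasi-variational inequalities with operator solutions, *J. Global Optim.* **32**, 581–595.
11. Munkres, J. R. (1984), *Elements of Algebraic Topology*, Addison-Wesley, Menlo Park.
12. Tian, G. (1992), Generalizations of the FKKM theorem and the Ky Fan minimax inequality, with applications to maximal elements, price equilibrium, and complementarity, *J. Math. Anal. Appl.* **170**, 457–471.
13. Yu, S. J. and Yao, J. C. (1996), On vector variational inequalities, *J. Optim. Theory Appl.* **89**, 749–769.
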